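# Tree-Width and the Mixing of the Wang-Swendsen-Kotecký Algorithm on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Łuczak and Vigoda found two families of graphs on which the Wang-Swendsen-Kotecký (WSK) algorithm for sampling $k$-colorings mixes torpidly. One has tree-width two but is not bipartite, and the other consists of bipartite expanders. We ask how slow the algorithm can be on a bipartite graph with small separators. For every fixed $k\ge3$ we show that the mixing time on $n$-vertex bipartite graphs of tree-width $t$ is $n^{O(t)}$, whatever the degrees, and that for large $t$ the exponent must grow linearly in $t$. On planar bipartite graphs we obtain the upper bound $\exp(O(\sqrt n))$. For every fixed $k\ge5$ we construct planar bipartite graphs of bounded degree with mixing time $\exp(\Omega(\sqrt{n/\log n}))$. Hence, for fixed $k\ge5$, the algorithm mixes rapidly on the bipartite members of a minor-closed class if and only if the class has bounded tree-width.

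Keywords: Markov chain Monte Carlo, coloring, Kempe chains, tree-width, torpid mixing

## 1 Introduction

Let $\Omega$ be the set of proper colorings of an $n$-vertex graph $G=(V,E)$ with colors from $[k]$. For $\sigma\in\Omega$, write $G_\sigma(c,c')$ for the subgraph induced by the vertices colored $c$ or $c'$. The WSK algorithm [23], in the form studied by Łuczak and Vigoda [17], is the Markov chain on $\Omega$ which moves from $\sigma$ as follows.

- Pick a uniformly random pair $(v,c)\in V\times[k]$.
- *Flip* the component of $v$ in $G_\sigma(\sigma(v),c)$, that is, exchange the two colors on it. Call the result $\sigma^{v,c}$.

On a family of graphs the chain is *rapidly mixing* if its mixing time $\tau$ is at most polynomial in $n$. It is *torpidly mixing* if $\tau\ge\exp(n^\epsilon)$ for some $\epsilon>0$ and arbitrarily large members of the family.

The chain is ergodic on every bipartite graph [5, 9], but it is torpidly mixing on certain bipartite expanders [17]. The other torpid family in [17] is planar. Its members have tree-width two, and they become bipartite when a single edge is deleted. Is that edge needed? More generally, how slow can the chain be on a bipartite graph with small separators?

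Earlier positive results do not settle this. For graphs of bounded tree-width, single-site dynamics is known to mix rapidly when $k\ge\Delta+2$, where $\Delta$ is the maximum degree (Heinrich [14]; see also [8]). Some condition on the degrees is necessary there, as stars show [17]. For the WSK algorithm, Wang, Yoshida and Zhang [22] recently proved rapid mixing on chordal and on outerplanar graphs with no condition on the degrees. These classes do not contain even $K_{2,3}$.

Our first result shows that the extra edge is indeed needed. It is best stated in terms of *tree-depth*. The graph with no vertices has tree-depth $0$, and a disconnected graph has the largest tree-depth of its components. For connected $G$ we have $\mathrm{td}(G)=1+\min_v\mathrm{td}(G-v)$. Repeated removal of separators gives $\mathrm{td}(G)\le(t+1)(1+\log_2n)$ for graphs of tree-width $t$ [3], and $\mathrm{td}(G)=O(\sqrt n)$ for planar graphs [16].

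**THEOREM 1.1**
*Let $k\ge3$. On a bipartite graph with $n$ vertices and tree-depth $d$, the WSK algorithm satisfies*
$$\tau\le 8n^2k^d\log k .$$
*In particular, for fixed $k$, we have $\tau\le n^{O(t)}$ on bipartite graphs of tree-width $t\ge1$, and $\tau\le\exp(O(\sqrt n))$ on planar bipartite graphs.*

Recursion along separators is a familiar way to bound mixing times (see [8], and [1, 10] for related bounds). The difficulty here is that a flip can run through a separator. We get around it by refining the ergodicity argument of [5, 9], which drives every coloring to a fixed $2$-coloring.

Next we show that the exponent has the right dependence on $t$.

**THEOREM 1.2**
*For every $k\ge3$ and every $t\ge t_0(k)$, there are arbitrarily large bipartite graphs of tree-width at most $t$ and maximum degree at most $3kt$ on which the WSK algorithm satisfies $\tau\ge n^{t/70}$.*

The planar bound is also nearly attained, provided there are at least five colors.

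**THEOREM 1.3**
*For every $k\ge5$ there are constants $\Delta_k$ and $c_k>0$, and arbitrarily large planar bipartite graphs of maximum degree at most $\Delta_k$, on which the WSK algorithm satisfies*
$$\tau\ge\exp\big(c_k\sqrt{n/\log n}\big).$$

By contrast, the planar examples of [17] use both odd cycles and vertices of linear degree. Our bottleneck comes from the discontinuous phase transition of the ferromagnetic Potts model [6]. That transition is known to slow down the ferromagnetic Swendsen-Wang dynamics on the torus [4, 11] and, for large $k$, on a box with suitable mixed boundary conditions [12]. To obtain planar graphs of bounded degree for all $k\ge5$, we use a box with free boundary and a coupling slightly stronger than the critical one.

A minor-closed class either has bounded tree-width or contains all planar graphs [19]. Theorems 1.1 and 1.3 therefore give a dichotomy.

**COROLLARY 1.4**
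*Fix $k\ge5$ and a minor-closed class of graphs. On the bipartite members of the class, the WSK algorithm is rapidly mixing if the class has bounded tree-width, and torpidly mixing otherwise.*

We do not determine whether the chain can be torpid on planar bipartite graphs when $k=3$ or $4$. For these values the Potts transition is continuous and our construction fails. Platnick and Randall [18] have shown that $4$-colorings of planar bipartite graphs can be sampled in polynomial time, by a method that runs no chain on colorings. On general planar graphs, approximate counting is NP-hard for every $k\ge4$ [13].

## 2 Background

Logarithms are natural unless a base is shown. The transition matrix $P$ of the WSK algorithm is symmetric, so the uniform distribution $\pi$ on $\Omega$ is stationary. As in [17], $\tau$ is the first time at which the total variation distance from $\pi$ is at most $1/(2e)$ for every initial coloring. The *spectral gap* $\gamma$ is the minimum of $\mathcal E(f)/\mathrm{Var}_\pi f$ over non-constant $f$, where
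$$\mathcal E(f)=\frac1{2nk}\sum_{v,c}\mathbb E_\pi\big(f(\sigma)-f(\sigma^{v,c})\big)^2 .$$
Since $P(\sigma,\sigma)\ge1/k$, every eigenvalue is at least $-1+2/k$. As $|\Omega|\le k^n$, the standard spectral estimates [15, Chapter 12] give
$$\frac1\gamma-1\le\tau\le\Big\lceil\frac{1+\frac n2\log k}{\min(\gamma,2/k)}\Big\rceil. \tag{1}$$
We also use the Efron-Stein inequality. For a product measure it states that $\mathrm{Var}f\le\sum_i\mathbb E\,\mathrm{Var}_if$, where $\mathrm{Var}_i$ is the variance over coordinate $i$ with the others fixed.

The remaining facts are needed only for Theorem 1.3. The *random-cluster measure* with edge weight $w>0$ on a multigraph $\Gamma$ is
$$\phi_{\Gamma,w}(\omega)\propto w^{|\omega|}k^{\kappa(\omega)},\qquad\omega\subseteq E(\Gamma).$$
Here $\kappa(\omega)$ counts the components, or *clusters*, of $(V(\Gamma),\omega)$. Edges of $\omega$ are called *open*. An edge $e$ is *pivotal* for an event if exactly one of $\omega\cup\{e\}$ and $\omega\setminus\{e\}$ belongs to the event.

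On $\mathbb Z^2$ the critical weight is $w=\sqrt k$. At this weight the measures on growing boxes converge to the *free* measure $\phi^0$. If the boundary vertices of each box are identified, they converge to the *wired* measure $\phi^1$. The following properties are in [24, Chapters 3 and 4].

(A) Under $\phi_{\Gamma,w}$, an increasing event and a decreasing event are non-positively correlated (the FKG inequality).

(B) Let $D$ be a finite subgraph of $\mathbb Z^2$, and regard edges outside $D$ as closed. Then $\phi_{D,\sqrt k}(\mathcal B)\le\phi^0(\mathcal B)$ for every increasing event $\mathcal B$ depending on finitely many edges.

(C) The measure $\phi^1$ stochastically dominates $\phi^0$. Under $\phi^i$ all edges are open with the same probability $p_i$. In a box with identified boundary and weight $\sqrt k$, every edge is open with probability at least $p_1$.

We measure distances in $\mathbb Z^2$ in the maximum norm. Let $\mathrm{rad}(x)$ be the largest distance from $x$ to a vertex of its cluster.

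**THEOREM 2.1** (Duminil-Copin, Gagnebin, Harel, Manolescu and Tassion [6])
*If $k>4$, then $\phi^0\ne\phi^1$, and there is $\alpha>0$ such that $\phi^0(\mathrm{rad}(x)\ge\ell)\le e^{-\alpha\ell}$ for all $\ell\ge1$.*

Stochastically ordered measures with equal edge marginals coincide. Hence $p_0<p_1$ when $k>4$.

## 3 Proofs

Let $G$ be bipartite with classes $V_1$ and $V_2$. Let $g$ be the coloring with $g(v)=i$ for $v\in V_i$, and put $R_v\sigma=\sigma^{v,g(v)}$. The map $R_v$ gives $v$ the color $g(v)$, and it has two further properties.

(i) $R_v$ never recolors a vertex $u$ with $\sigma(u)=g(u)$.

(ii) Every coloring has at most $k$ preimages under $R_v$.

For (i), suppose that $v\in V_i$ and $\sigma(v)=c\ne i$. In the flipped component, the vertices of $V_i$ have color $c$ and those of the other class have color $i$. None of them agrees with $g$. For (ii), note that $\sigma=(R_v\sigma)^{v,\sigma(v)}$.

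**Proof of Theorem 1.1:** For $A\subseteq V$, let $\Omega_A$ be the set of colorings that agree with $g$ outside $A$, and let $\pi_A$ be uniform on $\Omega_A$. By (i), $R_v$ maps $\Omega_A$ into $\Omega_{A-v}\subseteq\Omega_A$ for $v\in A$. Define
$$D_A(f)=\sum_{v\in A}\mathbb E_{\pi_A}\big(f(\sigma)-f(R_v\sigma)\big)^2 .$$
Put $K_0=0$ and $K_d=1+kK_{d-1}$. We show by induction on $d$ that if $\mathrm{td}(G[A])\le d$, then
$$\mathrm{Var}_{\pi_A}f\le K_dD_A(f)\qquad\text{for all }f:\Omega_A\to\mathbb R. \tag{2}$$
For $d=0$ the set $A$ is empty and the variance is zero.

Let $d\ge1$, and suppose first that $G[A]$ is connected. Choose $v\in A$ with $\mathrm{td}(G[A-v])\le d-1$. Let $\bar f$ be the mean of $f$ on $\Omega_{A-v}$, and define $x,y\ge0$ by
$$x^2=\sum_{\sigma\in\Omega_A}\big(f(\sigma)-f(R_v\sigma)\big)^2,\qquad y^2=|\Omega_{A-v}|\,D_{A-v}(f).$$
These are sums over disjoint sets of terms of $|\Omega_A|D_A(f)$, so $x^2+y^2\le|\Omega_A|D_A(f)$. By (ii) and the induction hypothesis,
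$$\sum_{\sigma\in\Omega_A}\big(f(R_v\sigma)-\bar f\big)^2\le k\sum_{\sigma\in\Omega_{A-v}}\big(f(\sigma)-\bar f\big)^2\le kK_{d-1}y^2 .$$
The triangle and Cauchy-Schwarz inequalities now give
$$|\Omega_A|\,\mathrm{Var}_{\pi_A}f\le\sum_{\sigma\in\Omega_A}\big(f(\sigma)-\bar f\big)^2\le\big(x+\sqrt{kK_{d-1}}\,y\big)^2\le K_d(x^2+y^2),$$
which proves (2) in this case.

Suppose next that $G[A]$ has components $A_1,\dots,A_s$. Then $\pi_A$ is the product of the measures $\pi_{A_j}$. For $v\in A_j$, the set flipped by $R_v$ is connected and, by (i), contained in $A$. It is therefore a two-colored component of $G[A_j]$. So $R_v$ acts on the $j$th coordinate exactly as it does on $\Omega_{A_j}$, and it fixes the other coordinates. The Efron-Stein inequality, followed by the connected case in each coordinate, gives (2).

Finally, $D_V(f)\le2nk\,\mathcal E(f)$ and $K_d\le2k^{d-1}$. Hence $\gamma\ge1/(4nk^d)$, and (1) yields the theorem. □

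The graphs for Theorem 1.2 imitate a noisy broadcast down a tree. We exhibit their bottleneck by the recursive majority argument used in [1] for the Ising model.

Put $b=\lfloor t/2\rfloor$, which we assume to be large in terms of $k$, and set
$$\rho=\frac{k-1}{k-2}\in(1,2],\qquad\lambda=2^{b/20},\qquad\epsilon=2^{k+1}/\lambda .$$
Let $M$ be the least integer with $\rho^M\ge\lambda^2$, so that $\rho^M\le2\lambda^2$. Take the complete ternary tree of height $h$, with leaves at height $0$, and build $G$ as follows.

- Replace each node $v$ by an independent set $B_v$ of $b$ vertices.
- For each tree edge $vv'$, add $M$ vertices joined to all of $B_v\cup B_{v'}$.
- For each node $v$ at height $i$, add $m_i$ vertices joined to all of $B_v$.

The integers $m_i$ are chosen below and satisfy $1\le m_i\le kb$. We also have $M\le kb$. Thus $G$ is bipartite, has maximum degree at most $5kb\le3kt$, and has $n\le5kb\,3^h$ vertices. It has a tree decomposition in which each bag consists of one set $B_v$, or two adjacent ones, and at most one further vertex. So its tree-width is at most $2b\le t$.

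**Proof of Theorem 1.2:** Let $C_v$ be the set of colors used on $B_v$. For a node $v$ at height $i$, consider the part of $G$ built from the subtree rooted at $v$. Let $Z_i(j)$ count its colorings in which $C_v$ is a prescribed set of size $j$. If $s(j)$ is the number of surjections $[b]\to[j]$, then
$$Z_i(j)=s(j)(k-j)^{m_i}Y_i(j)^3,$$
where $Y_0=1$ and, for $i\ge1$,
$$Y_i(|C|)=\sum_{\emptyset\ne C'\subseteq[k]}Z_{i-1}(|C'|)\,(k-|C\cup C'|)^M. \tag{3}$$
Note that $Y_i(j)$ is non-increasing in $j$. We choose $m_0,m_1,\dots$ in turn so that
$$\lambda\le Z_i(2)/Z_i(1)\le2\lambda\qquad\text{and}\qquad Z_i(j)\le Z_i(2)\ \text{ for all }j. \tag{4}$$

If (4) holds for $i-1$, then $Y_i(2)\ge Z_{i-1}(2)(k-2)^M$ and $Y_i(1)\le2^kZ_{i-1}(2)(k-1)^M$. Hence $Y_i(2)/Y_i(1)\ge2^{-k-1}\lambda^{-2}$, and this also holds for $i=0$. Consequently $Z_i(2)/Z_i(1)=Q_i\rho^{-m_i}$, where
$$2^{14b/20-3k-4}\le Q_i=(2^b-2)\big(Y_i(2)/Y_i(1)\big)^3\le2^b .$$
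Let $m_i$ be the largest integer with $Q_i\rho^{-m_i}\ge\lambda$. This gives the first part of (4). Since $\log_2(3/2)<13/20$, we also have
$$2^b\ge\rho^{m_i}\ge2^{13b/20-3k-5}\ge2(3/2)^b,$$
and in particular $1\le m_i\le kb$. For $3\le j\le k$ we have $j/2\le(3/2)^{j-2}$ and $(k-j)/(k-2)\le\rho^{-(j-2)}$. Therefore
$$\frac{Z_i(j)}{Z_i(2)}\le\frac{j^b}{2^{b-1}}\Big(\frac{k-j}{k-2}\Big)^{m_i}\le2\big((3/2)^b\rho^{-m_i}\big)^{j-2}\le1,$$
which completes (4).

Under $\pi$, the sets $C_v$ form a Markov chain indexed by the tree. Given $C_v=C$, the three subtrees below $v$ are independent of each other and of the rest of the tree. A child receives the set $C'$ with probability proportional to the corresponding term of (3).

Give $v$ the *label* $0$ if $|C_v|=1$, and the label $1$ otherwise. If $|C|=1$, comparison with the term $C'=C$ shows that a child has label $1$ with probability at most
$$2^k\rho^{-M}Z_{i-1}(2)/Z_{i-1}(1)\le\epsilon .$$
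If $|C|\ge2$, comparison with a two-element set $C'\subseteq C$ shows that a child has label $0$ with probability at most $kZ_{i-1}(1)/Z_{i-1}(2)\le\epsilon$. So, whatever $C_v$ is, a child inherits the label of $v$ with probability at least $1-\epsilon$. By (4), the root has each label with probability at least $1/(2^{k+1}\lambda)$.

Define the *vote* of a leaf to be its label, and the vote of any other node to be the majority of its children's votes. We claim that, given $C_v$, the vote of $v$ differs from its label with probability at most $\epsilon$. By induction, each child's vote differs from the label of $v$ with probability at most $2\epsilon$, independently. The claim follows since $3(2\epsilon)^2\le\epsilon$.

Let $S$ be the set of colorings in which the root votes $0$. By the claim, both $S$ and its complement have probability at least $1/(2^{k+2}\lambda)$.

A step of the WSK algorithm changes at most one label. This is clear if it recolors a single vertex. Suppose instead that it flips a larger component of $G_\sigma(c,c')$, containing a vertex of $B_v$ colored $c$. That vertex has a neighbor colored $c'$, and this neighbor is adjacent to all of $B_v$. Hence $c'\notin C_v$, and the flip replaces $c$ by $c'$ throughout $B_v$. Thus $|C_v|$ does not change.

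It follows that the chain can leave $S$ only if some leaf is *decisive*, meaning that changing its label changes the vote of the root. A given leaf is decisive exactly when, at each of its $h$ proper ancestors, the two children off the path to the leaf have different votes. Given the sets $C_v$ along this path, these $h$ events are independent, and each has probability at most $4\epsilon$. Summing over the $3^h$ leaves gives $\mathcal E(\mathbf 1_S)\le(12\epsilon)^h$.

Since $2^{1/20}>3^{1/32}$, we have $12\epsilon\le3^{-b/32}$ for large $b$. Hence
$$\gamma\le2^{k+3}\lambda\,3^{-hb/32}=O_{k,t}\big(n^{-b/32}\big).$$
As $b/32>t/70$, inequality (1) gives $\tau\ge n^{t/70}$ for all large $h$. □

For the rest of the proofs fix $k\ge5$. All constants may depend on $k$. Theorem 1.3 rests on three lemmas. The first transfers a bottleneck from the random-cluster model to colorings. It reads the Edwards-Sokal coupling [7] off the colors of subdividing vertices, and is in the spirit of Ullrich's comparison of Swendsen-Wang and single-edge dynamics [21]. Put $w_0=1/(k-2)$.

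**LEMMA 3.1**
*Let $G$ be obtained from a loopless multigraph $\Gamma$ by subdividing every edge once, and let $\phi=\phi_{\Gamma,w_0}$. If $0<\phi(\mathcal A)\le1/2$, then the WSK algorithm on $G$ has*
$$\gamma\le\frac{kI}{\phi(\mathcal A)},\qquad\text{where }I=\sum_{e\in E(\Gamma)}\phi(e\text{ is pivotal for }\mathcal A).$$

**Proof:** Since $\gamma\le2$, we may assume that $I\le\phi(\mathcal A)$. Let $\sigma$ be a uniform coloring of $G$, let $\xi$ be its restriction to $V(\Gamma)$, and write $\sigma(e)$ for the color of the vertex subdividing $e$. For a permutation $\theta$ of $[k]$ without fixed points, define
$$\omega_\theta(\sigma)=\{e=uv:\ \sigma(u)=\sigma(v)\text{ and }\sigma(e)=\theta(\sigma(u))\}.$$
If $\xi$ has $m$ monochromatic edges, its probability is proportional to $((k-1)/(k-2))^m$. Given $\xi$, each of these edges lies in $\omega_\theta$ independently with probability $1/(k-1)$. So the pair $(\xi,\omega_\theta)$ has probability proportional to $w_0^{|\omega_\theta|}$, subject to $\xi$ being constant on clusters. Summing over $\xi$ shows that $\omega_\theta$ has law $\phi$.

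Let $f(\sigma)=\Pr(\omega_\theta\in\mathcal A\mid\xi)$, which does not depend on $\theta$. The Efron-Stein inequality, applied given $\xi$, yields
$$\mathbb E\big(f-\mathbf 1_{\mathcal A}(\omega_\theta)\big)^2\le I/4. \tag{5}$$
By the law of total variance, $\mathrm{Var}_\pi f\ge\phi(\mathcal A)/2-I/4\ge\phi(\mathcal A)/4$.

Fix a vertex $x$ of $G$ and distinct colors $c,c'$. Let $T$ be the involution of $\Omega$ that flips the component of $x$ in $G_\sigma(c,c')$, and does nothing if $\sigma(x)\notin\{c,c'\}$. Choose $\theta$ so that it exchanges $c$ and $c'$, which is possible because $k-2\ge2$.

We claim that $\omega_\theta(T\sigma)=\omega_\theta(\sigma)$. If $\sigma(e)\in\{c,c'\}$, then $e\in\omega_\theta$ exactly when both ends of $e$ have colors in $\{c,c'\}$. Otherwise, $e\in\omega_\theta$ exactly when both ends have the color $\theta^{-1}(\sigma(e))\notin\{c,c'\}$. Neither condition is affected by $T$.

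As $T$ preserves $\pi$, (5) and the triangle inequality give $\mathbb E(f-f\circ T)^2\le I$. Summing over $x$ and $\{c,c'\}$, we get $\mathcal E(f)\le\binom k2I/(2k)\le kI/4$. Dividing by $\mathrm{Var}_\pi f$ proves the lemma. □

The second lemma supplies the bottleneck. With $\alpha$ as in Theorem 2.1, put $\delta_r=\alpha/(200r)$.

**LEMMA 3.2**
*There is an integer $K$ such that the following holds for all large integers $r$. Let $\Lambda$ be the grid on $\{0,\dots,N\}^2$ with $N=Kr$, let $\delta_r/2\le\delta\le\delta_r$, and let $\phi_\delta=\phi_{\Lambda,\sqrt ke^\delta}$. Let $\mathcal A$ be the event that every cluster has diameter at most $2r$. Then $0<\phi_\delta(\mathcal A)\le1/2$, and every edge $e$ satisfies*
$$\phi_\delta(e\text{ is pivotal for }\mathcal A)=O(e^{-\alpha r/2})\,\phi_\delta(\mathcal A).$$

**Proof:** The event $\mathcal A$ is decreasing and contains the empty configuration. For now allow any $\delta\in[0,\delta_r]$, and write $w=\sqrt ke^\delta$ and $\psi_\delta=\phi_\delta(\cdot\mid\mathcal A)$. Fix $x\in\Lambda$ and an integer $L\ge1$. Let $\mathcal B$ be either an event $\{\mathrm{rad}(x)\ge\ell\}$ or the event that a given edge at $x$ is open. We first show that
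$$\psi_\delta(\mathcal B\text{ and }\mathrm{rad}(x)\le L)\le e^{12\delta L^2}\phi^0(\mathcal B). \tag{6}$$

Let $D$ be the subgraph of $\Lambda$ induced by the union of those clusters that lie entirely within distance $L$ of $x$. It has at most $12L^2$ edges, and $\mathrm{rad}(x)\le L$ means that $x\in D$. The event that $D$ equals a given subgraph does not depend on the edges of that subgraph, and it forces all edges leaving the subgraph to be closed. Hence, given $D$ and the states of all other edges, the configuration in $D$ has law $\phi_{D,w}$ conditioned on the decreasing event that all its clusters have diameter at most $2r$.

If $x\in D$, then $\mathcal B$ is an increasing event of this configuration. By (A), its conditional probability is at most
$$\phi_{D,w}(\mathcal B)\le e^{\delta|E(D)|}\phi_{D,\sqrt k}(\mathcal B).$$
Now (B) gives (6).

Put $u(\ell)=\max_x\psi_\delta(\mathrm{rad}(x)\ge\ell)$, which vanishes for $\ell>2r$. For $1\le\ell\le2r$, inequality (6) with $L=2\ell$ and Theorem 2.1 give
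$$u(\ell)\le e^{48\delta\ell^2-\alpha\ell}+u(2\ell)\le e^{-\alpha\ell/2}+u(2\ell).$$
Iterating, we obtain
$$u(\ell)\le\frac{e^{-\alpha\ell/2}}{1-e^{-\alpha/2}}\qquad\text{for all }\ell\ge1. \tag{7}$$

If $e$ is pivotal and closed, then $\mathcal A$ holds and opening $e$ creates a cluster of diameter at least $2r+1$. So some end $x$ of $e$ has $\mathrm{rad}(x)\ge r$. Opening an edge multiplies the weight of a configuration by at most $w$. Therefore
$$\phi_\delta(e\text{ is pivotal})\le2(1+w)\,u(r)\,\phi_\delta(\mathcal A),$$
and (7) gives the second assertion.

It remains to bound $\phi_\delta(\mathcal A)$. Let $\zeta=(p_1-p_0)/3>0$. By (7) there is a constant $L$, independent of $r$, $K$ and $\delta$, with $u(L)\le\zeta$. For large $r$, (6) then shows that
$$\psi_\delta(e\text{ is open})\le e^{12\delta L^2}p_0+\zeta\le p_1-\zeta$$
for every edge $e$ and every $\delta\in[0,\delta_r]$.

Let $W(\delta)$ be the sum of $w^{|\omega|}k^{\kappa(\omega)}$ over all $\omega$, and let $W_{\mathcal A}(\delta)$ be the sum over $\omega\in\mathcal A$. Write $m=|E(\Lambda)|\ge2N^2$. The derivative of $\log W_{\mathcal A}(\delta)$ is the mean of $|\omega|$ under $\psi_\delta$, so
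$$W_{\mathcal A}(\delta)\le W(0)\,e^{\delta(p_1-\zeta)m}.$$
Let $W^1(\delta)$ be the analogue of $W(\delta)$ with the $4N$ boundary vertices identified. The identification lowers $\kappa$ by between $0$ and $4N$. By Jensen's inequality and (C),
$$W(\delta)\ge W^1(\delta)\ge W^1(0)\,e^{\delta p_1m}\ge k^{-4N}W(0)\,e^{\delta p_1m}.$$
For $\delta\ge\delta_r/2$ we conclude that
$$\phi_\delta(\mathcal A)\le k^{4N}e^{-\zeta\delta_rN^2}=\exp\big(N(4\log k-\zeta\alpha K/200)\big).$$
This is at most $1/2$ if $K$ is a large enough constant. □

To combine the two lemmas, we must simulate the weight $\sqrt ke^\delta$ by edges of weight $w_0$. Let $H$ be a multigraph with two terminals. Give $\omega\subseteq E(H)$ the weight $w_0^{|\omega|}k^j$, where $j$ counts the clusters containing no terminal. Let $w(H)$ be the total weight of the configurations that connect the terminals, divided by the total weight of those that do not.

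Suppose that $\Gamma$ arises from $\Lambda$ by replacing each edge with a copy of $H$. Under $\phi_{\Gamma,w_0}$, call an edge of $\Lambda$ open if its terminals are connected inside its copy. Summing over the configurations within each copy shows that this *induced configuration* has law $\phi_{\Lambda,w(H)}$.

Under parallel composition the quantities $1+w$ multiply, while weights $w,w'$ in series give $ww'/(k+w+w')$ (see [20]). Put $\beta(H)=\log(1+w(H))$. The next lemma uses contracting maps to approximate a target weight, as was done for the hard-core model in [2].

**LEMMA 3.3**
*For every $\beta\in[0,\log(1+e\sqrt k)]$ and $\eta\in(0,1/2)$ there is a loopless two-terminal multigraph $H$ with $|\beta(H)-\beta|\le\eta$. It has $O(\log(1/\eta))$ vertices and edges, has maximum degree $O(1)$, and remains planar when an edge is added between its terminals.*

**Proof:** Let $\beta_0=\log(1+w_0)$ and $a=e^{2\beta_0}$. Putting a double edge in series with $H$ changes $\beta(H)$ to $F(\beta(H))$, where
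$$F(\beta)=\log\frac{ae^\beta+k-1}{e^\beta+a+k-2}.$$
We have $F(0)=0$ and $F(\beta)\to2\beta_0$ as $\beta\to\infty$. For $\beta\ge0$,
$$0<F'(\beta)=\frac{ae^\beta}{ae^\beta+k-1}-\frac{e^\beta}{e^\beta+a+k-2}\le1-\frac1{a+k-1}=:\vartheta .$$
Let $\beta_*$ be the larger of $F^{-1}(\beta_0)$ and $\log(1+e\sqrt k)$. Every $\beta\in[0,\beta_*]$ can be written as $\mu\beta_0+F(\beta')$, with $\mu=\lfloor\beta/\beta_0\rfloor$ and $\beta'\in[0,\beta_*]$.

We define multigraphs $H_j(\beta)$ with ordered terminals $(x,y)$. The multigraph $H_0(\beta)$ consists of the two terminals alone. For $j\ge1$, $H_j(\beta)$ consists of $\mu$ parallel edges $xy$, a double edge from $x$ to a new vertex $z$, and a copy of $H_{j-1}(\beta')$ with terminals $(y,z)$.

By induction, $|\beta(H_j(\beta))-\beta|\le\beta_*\vartheta^j$. Series and parallel compositions preserve the planarity condition. With $\mu_*=\beta_*/\beta_0$, the first terminal has degree at most $\mu_*+2$, the second at most $2\mu_*+2$, and every other vertex at most $2\mu_*+4$. There are $j+2$ vertices, so $j=O(\log(1/\eta))$ gives the lemma. □

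**Proof of Theorem 1.3:** Let $r$ be large, and take $\Lambda$ and $\mathcal A$ from Lemma 3.2. As $\delta$ ranges over $[\delta_r/2,\delta_r]$, the number $\log(1+\sqrt ke^\delta)$ covers an interval of length at least $\delta_r/4$. So Lemma 3.3 provides an $H$ of size $O(\log r)$ with $w(H)=\sqrt ke^\delta$ for some such $\delta$.

Replace each edge of $\Lambda$ by a copy of $H$ to obtain $\Gamma$, and subdivide each edge of $\Gamma$ once to obtain $G$. Then $G$ is a simple planar bipartite graph of bounded degree, and $r^2\le n=O(r^2\log r)$.

Let $\mathcal A'$ be the event in $\Gamma$ that the induced configuration lies in $\mathcal A$. Its probability is $\phi_\delta(\mathcal A)\in(0,1/2]$. An edge of $\Gamma$ can be pivotal for $\mathcal A'$ only if the corresponding edge of $\Lambda$ is pivotal for $\mathcal A$ in the induced configuration. Since $|E(\Gamma)|\le n$, Lemmas 3.1 and 3.2 give
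$$\gamma=O\big(ne^{-\alpha r/2}\big).$$
By (1), $\tau\ge e^{\alpha r/3}$ for large $r$. Since $r=\Omega(\sqrt{n/\log n})$, the theorem follows. □

**Remark.** In the version of the algorithm used in [22, 23], one picks a pair of colors uniformly and flips each of its components independently with probability $1/2$. Let $\gamma'$ be the spectral gap of that chain. For a fixed pair of colors, the states of the components form a cube. For any $f$ on this cube, the mean squared change under one flip is at most $4\,\mathrm{Var}f$. By the Efron-Stein inequality, the sum of these changes over all components is at least $4\,\mathrm{Var}f$. It follows that
$$\frac{k-1}{n}\,\gamma'\le\gamma\le(k-1)\gamma' .$$
So our three bounds hold for that version too, up to a factor $O(n)$ for fixed $k$, and Corollary 1.4 holds unchanged.
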